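# Improving Fast Dual Ascent for MPC: A Quadratic Bound at the Optimum Suffices

Claude

*Autonomous unpublished manuscript*

**Abstract.** Fast dual decomposition rests on a quadratic bound for the dual function that must hold between every pair of dual points. This has two drawbacks. The matrix in the bound reflects the worst curvature anywhere, including that of variables that are saturated at the solution. Also, no such matrix need exist without strong convexity. We remove both drawbacks when a bounded set containing an optimal multiplier is known. First, we show that a quadratic bound based at the optimum alone gives a distributed $O(1/k^2)$ rate with the corresponding constant. Second, we show that only a neighborhood of the optimum, of relative radius $1/k$ up to logarithms, affects the error after $k$ rounds. The algorithms need no knowledge of these local bounds. A lower bound shows that the second result is optimal up to logarithmic factors in the number of rounds. In distributed model predictive control, variables that are saturated with a margin drop out of the error bound.

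## 1. Introduction

Dual decomposition solves a separable problem with sparse coupling by alternating local minimizations with multiplier updates. With a fast gradient method, the dual error after $k$ rounds is at most $2\|\nu^\star-\nu^0\|_{\mathbf L}^2/(k+1)^2$, where $\mathbf L$ describes a quadratic bound on the dual function. Scalar choices of $\mathbf L$ were given by Nesterov (2005) and Richter et al. (2013). The main theorem of Giselsson (2013a) admits every $\mathbf L\succeq CH^{-1}C^T$, where $C$ is the coupling matrix and $H$ is the strong convexity matrix of the cost. Giselsson (2013b) refined this for inner problems with equality constraints, and Giselsson and Boyd (2015) developed the selection of $\mathbf L$.

These bounds hold for all pairs of dual points, and in that form they are often tight. They can still be very pessimistic. A cheap control input contributes a large term to $CH^{-1}C^T$ even if it is saturated for all multipliers near the optimum. No better choice among the globally valid matrices can repair this.

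Several lines of work use local information. Adaptive methods depend on the smoothness in the region visited by the iterates (Vladarean et al., 2021; Chen et al., 2026). Two-phase analyses give a better rate after a transient that is governed by global constants (Liang et al., 2017; Fox et al., 2025). Linear rates are available in terms of error bound constants of the whole coupled problem (Necoara and Nedelcu, 2014; Applegate et al., 2023). Closest to our work are guarantees that involve only the growth of the objective around its optimizer. They evaluate this growth at distance $O(1/\sqrt k)$, see Nesterov (2004, Section 3.2) and Grimmer (2019). For a quadratic bound at the optimum this gives $O(1/k)$, which is optimal for black-box first-order methods (Goujaud et al., 2022, Theorem 2.3).

In this paper we show that decomposition methods can do better, since each subsystem may modify its own inner problem. From a quadratic bound at the optimum alone, we construct surrogate dual functions that satisfy a global quadratic bound of comparable size. This gives the rate $O(1/k^2)$ with the constant at the optimum (Theorems 9 and 10). Our main result, Theorem 12, needs no quadratic bound at all. It bounds the error after $k$ rounds by the growth of the local dual functions within distance $1/k$ of the optimum, up to logarithms. Global constants enter only through these logarithms. Proposition 15 gives a corresponding lower bound for every convex growth profile.

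We rely on several known ideas. The surrogates combine smoothing by infimal convolution (Nesterov, 2005; Beck and Teboulle, 2012) with quadratic bounds of the kind used in moment problems (Scarf, 1958). Theorem 12 uses restarts under approximate sharpness, as in Colbrook (2021) and Adcock et al. (2023). Its subroutine is the method of Chambolle and Pock (2011) with steps that grow with the distance traveled, in the spirit of Ivgi et al. (2023). The guarantee for this subroutine is of the type first obtained by Sherman (2017), and we use it only as a tool.

## 2. Preliminaries and Notation

### 2.1 Notation

For $Q\succeq0$ we write $\|x\|_Q=\sqrt{x^TQx}$. The conjugate, subdifferential and domain of a convex function $\varphi$ are $\varphi^*$, $\partial\varphi$ and $\operatorname{dom}\varphi$. Further, $(t)_+=\max\{t,0\}$.

### 2.2 Preliminaries

The global quadratic bound for a concave differentiable function $d$ reads
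$$d(\nu_1)\ge d(\nu_2)+\langle\nabla d(\nu_2),\nu_1-\nu_2\rangle-\tfrac12\|\nu_1-\nu_2\|_{\mathbf L}^2\quad\text{for all }\nu_1,\nu_2. \tag{1}$$
We use three known facts.

**Proposition 1** (Beck and Teboulle, 2009, applied in the metric $\mathbf L$). Let $d$ satisfy (1) with $\mathbf L\succ0$, let $\psi$ be proper, closed and convex, and let $\nu'$ maximize $d-\psi$. After $k$ steps from $\nu^0$, the fast proximal gradient method in the metric $\mathbf L$ has objective error at most $2\|\nu'-\nu^0\|_{\mathbf L}^2/(k+1)^2$.

**Lemma 2.** Let $\varphi$ be proper and convex, let $Q\succeq0$, and for $t\ge0$ let $x_t$ minimize $\varphi+\frac t2\|\cdot-z\|_Q^2$. Then:

(a) $\varphi(x_t)-\varphi(x)\le\frac t2\big(\|x-z\|_Q^2-\|x-x_t\|_Q^2-\|x_t-z\|_Q^2\big)$ for all $x$.

(b) $\|x_{t'}-z\|_Q\le\|x_t-z\|_Q$ if $t'>t$.

**Proof.** Part (a) is the subgradient inequality for $tQ(z-x_t)\in\partial\varphi(x_t)$. For (b), compare each of the two minimizers with the other and add the inequalities. □

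**Proposition 3** (Erdős and Sachs, 1963). For each integer $\gamma\ge3$ there is a 3-regular graph with at most $2^{\gamma+1}$ vertices and no cycle shorter than $\gamma$.

## 3. Problem formulation

The problem class is
$$\text{minimize }\ \sum_{i=1}^MF_i(x_i)+\sum_jg_j(B_jx)\qquad\text{subject to }\ A_jx=b_j\ \text{ for all }j. \tag{2}$$
Let $F(x)=\sum_iF_i(x_i)$. Block $j$ has the multiplier $\nu_j=(\lambda_j,\mu_j)$, and $C$ stacks the matrices $A_j,B_j$ accordingly. The Lagrangian is
$$\mathcal L(x,\nu)=F(x)+\langle\nu,Cx\rangle-\psi(\nu),\qquad\psi(\nu)=\sum_j\big(b_j^T\lambda_j+g_j^*(\mu_j)\big).$$

Let $\mathcal M_i$ be the set of blocks in which $x_i$ occurs, $\nu_{\mathcal M_i}$ the corresponding subvector, and $C_i$ the corresponding part of block column $i$. Thus $\langle\nu,Cx\rangle=\sum_i\langle\nu_{\mathcal M_i},C_ix_i\rangle$. Blocks that lie in no $\mathcal M_i$ decouple and are omitted. In one round, subsystem $i$ exchanges a message with each block in $\mathcal M_i$.

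The following assumption is in force throughout.

**Assumption 4.**

(a) All $F_i$ and $g_j$ are proper, closed and convex, and $F_i(x_i)/\|x_i\|_2\to\infty$ as $\|x_i\|_2\to\infty$.

(b) $\mathcal L$ has a saddle point $(x^\star,\nu^\star)$ with $\nu^\star\in\mathcal V=\prod_j\mathcal V_j$, where the $\mathcal V_j$ are known compact convex sets.

**Remark 5.** Part (a) holds for the strongly convex costs $F_i=f_i+h_i$ of Giselsson (2013a). It also holds for any closed convex cost with bounded domain, such as a linear cost on a polytope. Knowledge of $\mathcal V$ is an additional requirement, which is discussed in Section 6.

The local dual functions and the dual objective are
$$d_i(y)=\min_{x_i}\{F_i(x_i)+\langle y,C_ix_i\rangle\},\qquad D(\nu)=\sum_id_i(\nu_{\mathcal M_i})-\psi(\nu).$$
Each $d_i$ is finite and concave, and the set $X_i(y)$ of minimizers is nonempty. We call $x$ an *inner minimizer at* $\nu$ if $x_i\in X_i(\nu_{\mathcal M_i})$ for all $i$. We write $D^\star=D(\nu^\star)$ and $y_i^\star=\nu^\star_{\mathcal M_i}$.

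Distances are measured relative to the size of $\mathcal V$. Subsystem $i$ fixes a matrix $\Lambda_i\succ0$, block diagonal over $j\in\mathcal M_i$, such that
$$\|(v-w)_{\mathcal M_i}\|_i\le1\quad\text{for all }v,w\in\mathcal V,\qquad\text{where }\|\cdot\|_i:=\|\cdot\|_{\Lambda_i}. \tag{3}$$
The matching primal seminorms are
$$|x_i|_i=\|C_ix_i\|_{\Lambda_i^{-1}}=\max_{\|\xi\|_i\le1}\langle\xi,C_ix_i\rangle,\qquad|x|=\sum_i|x_i|_i .$$

The linearization errors at the optimum are
$$r_i(y)=d_i(y_i^\star)+\langle C_ix_i^\star,y-y_i^\star\rangle-d_i(y)=F_i(x_i^\star)+\langle y,C_ix_i^\star\rangle-d_i(y)$$
and $r_0(\nu)=D^\star-\mathcal L(x^\star,\nu)$. They are convex and nonnegative, they vanish at the optimum, and
$$D^\star-D(\nu)=r_0(\nu)+\sum_{i=1}^Mr_i(\nu_{\mathcal M_i}). \tag{4}$$

We compare three measures of curvature. If $F_i$ is strongly convex with matrix $H_i\succ0$, the theorem of Giselsson (2013a) gives (1) for $d_i$ with $\mathbf L=\bar\kappa_i\Lambda_i$, where
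$$\bar\kappa_i=\lambda_{\max}(\Lambda_i^{-1}C_iH_i^{-1}C_i^T),\qquad\bar\kappa=\sum_i\bar\kappa_i .$$
Fixing the base point in (1) at the optimum gives the weaker condition
$$r_i(y_i^\star+\xi)\le\tfrac{\kappa_i}2\|\xi\|_i^2\quad\text{for all }\xi\text{ and }i,\qquad\kappa:=\sum_i\kappa_i . \tag{5}$$
Restricting also the other point gives the *local modulus*
$$\Omega(\eta)=\sum_{i=1}^M\ \max_{\|\xi\|_i\le\eta}r_i(y_i^\star+\xi). \tag{6}$$
The modulus is always finite. Under (5), $\Omega(\eta)\le\kappa\eta^2/2$. Under strong convexity, (5) holds with some $\kappa\le\bar\kappa$. Fast dual decomposition guarantees the error $2\bar\kappa/(k+1)^2$, and we will replace $\bar\kappa$ first by $\kappa$ and then by $\Omega$.

## 4. Dual function properties

We begin with three consequences of the definitions. Part (c) turns the local modulus into an approximate sharpness condition that is valid on the whole primal space.

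**Lemma 6.**

(a) If $x_i\in X_i(y)$, then $r_i(y+\xi)\ge r_i(y)+\langle\xi,C_i(x_i^\star-x_i)\rangle$ for all $\xi$.

(b) Every inner minimizer $x$ at a point of $\mathcal V$ satisfies $|x-x^\star|\le\Omega(2)$. Also, $\Omega(\eta)\le\eta\,\Omega(2)$ for $0\le\eta\le1$.

(c) For all $x$ and $\eta\ge0$, $\ \mathcal L(x,\nu^\star)-D^\star\ge\eta|x-x^\star|-\Omega(\eta)$.

**Proof.** Part (a) restates $d_i(y+\xi)\le d_i(y)+\langle\xi,C_ix_i\rangle$. For (b), maximize (a) over $\|\xi\|_i\le1$, use $r_i(y)\ge0$ and $\|y-y_i^\star\|_i\le1$, and sum over $i$. The second claim in (b) follows from convexity of $r_i$ and $r_i(y_i^\star)=0$.

For (c), the inequality $F_i(x_i)+\langle y_i^\star+\xi,C_ix_i\rangle\ge d_i(y_i^\star+\xi)$ can be written as
$$F_i(x_i)-F_i(x_i^\star)+\langle y_i^\star,C_i(x_i-x_i^\star)\rangle\ge\langle\xi,C_i(x_i^\star-x_i)\rangle-r_i(y_i^\star+\xi).$$
Choose $\xi$ with $\|\xi\|_i\le\eta$ so that the first term on the right equals $\eta|x_i-x_i^\star|_i$, and sum over $i$. □

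The next result is an elementary sharpening of the bound with $C_iH_i^{-1}C_i^T$. It explains why (5) and (6) can be much smaller than the global bound.

**Proposition 7.** Let $F_i-\frac12\|\cdot\|_{H_i}^2$ be convex, with $H_i\succeq0$. Let $z\in X_i(y_2)$ and put $R=d_i(y_2)+\langle C_iz,y_1-y_2\rangle-d_i(y_1)$. For every $s\in\partial F_i(z)$,
$$R\le\sup_{x\in\operatorname{dom}F_i}\big\{\langle C_i^Ty_1+s,z-x\rangle-\tfrac12\|x-z\|_{H_i}^2\big\}. \tag{7}$$
If $H_i\succ0$, then
$$R\le\tfrac12\min_{s\in\partial F_i(z)}\|C_i^Ty_1+s\|_{H_i^{-1}}^2\le\tfrac12\|y_1-y_2\|^2_{C_iH_i^{-1}C_i^T}. \tag{8}$$
If moreover $F_i$ is a quadratic with Hessian $H_i$ plus a polyhedral convex function, the first inequality in (8) is an equality for $y_1$ near $y_2$.

**Proof.** Insert $F_i(x)\ge F_i(z)+\langle s,x-z\rangle+\frac12\|x-z\|^2_{H_i}$ into the definition of $d_i(y_1)$ to get (7). Dropping the restriction on $x$ gives the first inequality in (8). The choice $s=-C_i^Ty_2$ gives the second.

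In the polyhedral case, all small $u$ satisfy
$$F_i(z+u)=F_i(z)+\sup_{s\in\partial F_i(z)}\langle s,u\rangle+\tfrac12\|u\|^2_{H_i}.$$
Let $\bar s$ attain the minimum in (8) and put $u=-H_i^{-1}(C_i^Ty_1+\bar s)$. By (8), $u\to0$ as $y_1\to y_2$. Optimality of $\bar s$ gives $\langle s-\bar s,u\rangle\le0$ on $\partial F_i(z)$, so the supremum equals $\langle\bar s,u\rangle$. Evaluating the inner problem for $y_1$ at $z+u$ now gives $R\ge\frac12\|C_i^Ty_1+\bar s\|^2_{H_i^{-1}}$. □

**Corollary 8.** Let $H_i\succ0$. Let $N$ be a subspace and $m_i>0$ a margin such that $\partial F_i(x_i^\star)+C_i^Ty_i^\star$ contains every $v\in N$ with $\|v\|_{H_i^{-1}}\le m_i$. Let the columns of $Z$ form a basis of $N^\perp$, and put
$$\mathbf L_i^\star=C_iZ(Z^TH_iZ)^{-1}Z^TC_i^T,$$
with $\mathbf L_i^\star=0$ if $N^\perp=\{0\}$. Then $r_i(y_i^\star+\xi)\le\frac12\|\xi\|^2_{\mathbf L_i^\star}$ whenever $\|C_i^T\xi\|_{H_i^{-1}}\le m_i$.

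**Proof.** In (8), take $s=-C_i^Ty_i^\star+v$, where $v$ is the $H_i^{-1}$-orthogonal projection of $-C_i^T\xi$ onto $N$. Then $\|v\|_{H_i^{-1}}\le m_i$ and $\|C_i^T\xi+v\|^2_{H_i^{-1}}=\|\xi\|^2_{\mathbf L_i^\star}$. □

Such bounds cannot be inserted into Proposition 1. They are not global, and they depend on the unknown solution. We therefore construct a surrogate for $d_i$ that does satisfy a global bound.

Assume (5). An affine $d_i$ is a known term that can be absorbed in $\psi$, so in Theorems 9 and 10 we may assume that no $d_i$ is affine. For $\tau>0$, define
$$d_i^\tau(y)=\max_{a,\ s,\ \delta\ge0}\Big\{a-\tau\delta\ :\ d_i(y+\xi)\ge a+\langle s,\xi\rangle-\tfrac\delta2\|\xi\|_i^2\ \text{ for all }\xi\Big\}. \tag{9}$$
This selects the best quadratic minorant of $d_i$ at $y$ when curvature has the price $\tau$.

Problem (9) is feasible by (5). The maximum is attained, since $a\le d_i(y)$ and a lower bound on $a-\tau\delta$ then confines $(a,s,\delta)$ to a compact set. Every feasible $\delta$ is positive, because a concave function with an affine minorant is affine. The constraints are jointly convex in $(y,a,s,\delta)$, so $d_i^\tau$ is finite and concave. Also, $d_i^\tau\le d_i$. The quantity
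$$E_\tau(\nu)=D^\star-\sum_id_i^\tau(\nu_{\mathcal M_i})+\psi(\nu)$$
is nondecreasing in $\tau$. Using in (9) the minorant supplied by (5), we get
$$D^\star-D(\nu)\le E_\tau(\nu)\le r_0(\nu)+\sum_i\tfrac{\kappa_i}2\|\nu_{\mathcal M_i}-y_i^\star\|_i^2+\tau\kappa. \tag{10}$$

Fix $\bar\nu\in\mathcal V\cap\operatorname{dom}\psi$, and let $(a_i,s_i,\delta_i)$ solve (9) at $\bar y_i=\bar\nu_{\mathcal M_i}$. Put
$$U_i(w)=d_i^\tau(\bar y_i)+\langle s_i,w-\bar y_i\rangle-\tfrac{\delta_i}2\|w-\bar y_i\|_i^2 .$$
With $\beta=1/16$, the surrogate is
$$\tilde d_i(y)=\max\big\{(1-\beta)d_i^\tau(v)+\beta U_i(w)\ :\ (1-\beta)v+\beta w=y\big\}. \tag{11}$$
The maximum exists by strong concavity of $U_i$. The surrogate depends only on $\tau$, $\bar y_i$ and the data of subsystem $i$.

**Theorem 9.** Suppose that (5) holds. Each $\tilde d_i$ is concave and differentiable, and $\tilde d_i\le d_i^\tau\le d_i$. Moreover:

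(a) $\tilde d_i$ satisfies the global bound (1) with $\mathbf L=16\delta_i\Lambda_i$.

(b) $\sum_i\delta_i\le E_\tau(\bar\nu)/\tau$.

(c) $\max_{\nu\in\mathcal V}\big\{\sum_i\tilde d_i(\nu_{\mathcal M_i})-\psi(\nu)\big\}\ge D^\star-\tau\kappa-E_\tau(\bar\nu)/16$.

**Proof.** The function $U_i+\tau\delta_i$ is a quadratic minorant of $d_i$ with curvature $\delta_i$. Expanding it around any point gives a feasible triple in (9), so $U_i\le d_i^\tau$. Concavity of $d_i^\tau$ then gives $\tilde d_i\le d_i^\tau$. As a partial maximum of a concave function, $\tilde d_i$ is concave.

Let $(v,w)$ attain the maximum in (11). The pair $(v,w+\xi/\beta)$ is feasible for $y+\xi$, whence
$$\tilde d_i(y+\xi)\ge\tilde d_i(y)+\langle\nabla U_i(w),\xi\rangle-\tfrac{\delta_i}{2\beta}\|\xi\|_i^2 .$$
Hence $\nabla U_i(w)$ is the only supergradient at $y$. This proves differentiability and (a).

Since $a_i\le d_i(\bar y_i)$ and $D(\bar\nu)\le D^\star$,
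$$\tau\sum_i\delta_i=\sum_i\big(a_i-d_i^\tau(\bar y_i)\big)\le\sum_i\big(d_i(\bar y_i)-d_i^\tau(\bar y_i)\big)\le E_\tau(\bar\nu),$$
which is (b).

For (c), take $\nu=(1-\beta)\nu^\star+\beta\bar\nu$ and $(v,w)=(y_i^\star,\bar y_i)$ in (11). By convexity of $\psi$, the objective is at least $D^\star-(1-\beta)E_\tau(\nu^\star)-\beta E_\tau(\bar\nu)$. By (10), $E_\tau(\nu^\star)\le\tau\kappa$. □

Once $E_\tau(\bar\nu)$ is of order $\tau\kappa$, the surrogates have total curvature of order $\kappa$, however large $CH^{-1}C^T$ is.

## 5. Distributed optimization algorithms

### 5.1 A quadratic bound at the optimum

The first algorithm applies the distributed method of Giselsson (2013a) to a sequence of surrogates.

> **Algorithm 1. Fast dual ascent on surrogates**
>
> Let $x$ be an inner minimizer at any point of $\mathcal V$, and let $\nu^0$ maximize $\mathcal L(x,\cdot)$ over $\mathcal V$.
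>
> **For** $t=0,1,2,\dots$
>
> 1. Each subsystem forms $\tilde d_i$ and $\delta_i$ for $\bar\nu=\nu^t$ and $\tau=\tau_t:=4^{-t}$.
> 2. Starting from $\nu^t$, take $23\cdot2^t$ fast proximal gradient steps for maximizing $\sum_i\tilde d_i-\psi$ over $\mathcal V$, in the metric $\|\nu\|_{\mathbf L}^2=16\sum_i\delta_i\|\nu_{\mathcal M_i}\|_i^2$. Call the result $\nu^{t+1}$.

The matrix $\mathbf L$ is block diagonal, so each gradient step takes one round.

**Theorem 10.** Suppose that (5) holds. After $k\ge1$ gradient steps in total, the most recent $\nu^t$ in Algorithm 1 satisfies
$$D^\star-D(\nu^t)\le\frac{c\,\kappa}{k^2},\qquad c=8\cdot46^2 .$$

**Proof.** Put $e_t=E_{\tau_t}(\nu^t)$. We show by induction that $e_t\le8\kappa4^{-t}$. Since $\mathcal L(x,\nu^0)\ge\mathcal L(x,\nu^\star)$, Lemma 6(b) gives
$$r_0(\nu^0)\le\langle\nu^\star-\nu^0,C(x^\star-x)\rangle\le|x-x^\star|\le\Omega(2)\le2\kappa .$$
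Thus $e_0\le2\kappa+\kappa/2+\kappa\le8\kappa$ by (10).

By Proposition 1, (3) and Theorem 9(a),(b), step 2 solves its problem with error at most
$$\frac{32\sum_i\delta_i}{23^2\,4^t}\le\frac{32}{529}e_t\le\frac{e_t}{16}.$$
Theorem 9(c) and $\tilde d_i\le d_i^{\tau_t}$ then give
$$e_{t+1}\le E_{\tau_t}(\nu^{t+1})\le4^{-t}\kappa+e_t/8\le8\kappa4^{-(t+1)} .$$
If $\nu^t$ is the most recent point after $k$ steps, then $k<23(2^{t+1}-1)$, so $2^t>k/46$. The claim follows from (10). □

Algorithm 1 does not use the $\kappa_i$, so the bound holds with the smallest valid ones. Its drawback is the local work, since (9) is a semi-infinite program.

### 5.2 A bound near the optimum

The second method solves only the original inner problems with a quadratic term added. Fix $G\ge\Omega(2)$, $\eta\in(0,1]$ and $\varepsilon\in(0,G]$, and put
$$\ell=7+\lceil\log_2(MG/\varepsilon)\rceil,\qquad K=\lceil36\ell/\eta\rceil .$$
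The subroutine below takes a vector $x^0$, a point $\nu^0\in\mathcal V\cap\operatorname{dom}\psi$ and a scale $\alpha\in(0,1]$.

> **Algorithm 2. Primal-dual subroutine** $\mathrm{PD}(x^0,\nu^0,\alpha)$
>
> Set $\mathcal W=(1-\alpha)\nu^0+\alpha\mathcal V$, $x^{-1}=x^0$ and $p_i^0=\varepsilon/M$.
>
> **For** $k=1,\dots,K$
>
> 1. Let $\nu^k$ maximize over $\mathcal W$ the function
> $$\langle\nu,C(2x^{k-1}-x^{k-2})\rangle-\psi(\nu)-\tfrac1\alpha\sum_ip_i^{k-1}\|(\nu-\nu^{k-1})_{\mathcal M_i}\|_i^2 .$$
> 2. Each subsystem tries $p=p_i^{k-1},2p_i^{k-1},4p_i^{k-1},\dots$ and computes a minimizer $z$ of
> $$F_i(z)+\langle\nu^k_{\mathcal M_i},C_iz\rangle+\tfrac\alpha{2p}|z-x_i^{k-1}|_i^2 .$$
> At the first $p$ with $|z-x_i^0|_i\le9p$, it sets $x_i^k=z$ and $p_i^k=p$.
>
> **Return** $\hat x=\frac1K\sum_{k=1}^Kx^k$ and $\hat\nu=\frac1K\sum_{k=1}^K\nu^k$.

Step 1 separates over the blocks. The trials in step 2 need no communication. They terminate, because Lemma 2(b) with $t=0$ bounds $|z-x_i^{k-1}|_i$ independently of $p$. Each iteration is therefore one round.

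**Lemma 11.** Suppose that $|x^0-x^\star|\le3G$. Then each subsystem doubles its weight fewer than $2\ell$ times. Further, there are vectors $\xi_i$ with $\|\xi_i\|_i\le\alpha\eta/2$ such that
$$\mathcal L(\hat x,\nu)-\mathcal L(x,\hat\nu)\le\sum_i\langle\xi_i,C_i(x_i-x_i^0)\rangle+\frac{\alpha\eta\varepsilon}{84} \tag{12}$$
for all $x\in\operatorname{dom}F$ and all $\nu\in\mathcal W\cap\operatorname{dom}\psi$.

**Proof.** Put $\Delta^k=x^k-x^{k-1}$, $u^k=x^k-x^0$ and $q_i^k=\|(\nu-\nu^k)_{\mathcal M_i}\|_i^2$. By (3), $q_i^k\le\alpha^2$. Lemma 2(a), applied to the two steps, gives
$$\mathcal L(x^k,\nu)-\mathcal L(x^k,\nu^k)\le\langle\nu-\nu^k,C(\Delta^k-\Delta^{k-1})\rangle+\sum_i\frac{p_i^{k-1}}\alpha\Big(q_i^{k-1}-q_i^k-\|(\nu^k-\nu^{k-1})_{\mathcal M_i}\|_i^2\Big),$$
$$\mathcal L(x^k,\nu^k)-\mathcal L(x,\nu^k)\le\sum_i\frac\alpha{2p_i^k}\Big(|x_i-x_i^{k-1}|_i^2-|x_i-x_i^k|_i^2-|\Delta_i^k|_i^2\Big).$$
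We add these and sum over $k$. Since $\Delta^0=0$, the bilinear terms sum to
$$\langle\nu-\nu^K,C\Delta^K\rangle+\sum_{k=1}^{K-1}\langle\nu^{k+1}-\nu^k,C\Delta^k\rangle .$$
We bound each of them using
$$\langle w,C_i\Delta_i^k\rangle\le\frac{p_i^k}\alpha\|w\|_i^2+\frac\alpha{4p_i^k}|\Delta_i^k|_i^2 .$$
The resulting terms in $\nu^{k+1}-\nu^k$ cancel against the negative ones above, and the term in $\nu-\nu^K$ is at most $\alpha p_i^K$. Since the weights are nondecreasing, $\sum_kp_i^{k-1}(q_i^{k-1}-q_i^k)\le\alpha^2p_i^K$. Finally,
$$|x_i-x_i^{k-1}|_i^2-|x_i-x_i^k|_i^2=2\langle\Lambda_i^{-1}C_i\Delta_i^k,C_i(x_i-x_i^0)\rangle+|u_i^{k-1}|_i^2-|u_i^k|_i^2 .$$
Dividing by $K$ and using Jensen's inequality, we arrive at
$$\mathcal L(\hat x,\nu)-\mathcal L(x,\hat\nu)\le\sum_i\langle\xi_i,C_i(x_i-x_i^0)\rangle+\frac\alpha K\sum_i(2p_i^K-W_i), \tag{13}$$
where
$$\xi_i=\frac\alpha K\Lambda_i^{-1}C_i\sum_{k=1}^K\frac{\Delta_i^k}{p_i^k},\qquad W_i=\sum_{k=1}^K\Big(\frac{|u_i^k|_i^2-|u_i^{k-1}|_i^2}{2p_i^k}+\frac{|\Delta_i^k|_i^2}{4p_i^k}\Big).$$

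Next we estimate $\xi_i$ and $W_i$. Write $p_i^K=2^{J_i}p_i^0$ and $\theta_i^k=1/p_i^{k-1}-1/p_i^k$. At most $J_i$ of the $\theta_i^k$ are nonzero, and these lie in $[1/p_i^k,\,1/p_i^{k-1}]$. Summation by parts gives
$$\sum_k\frac{\Delta_i^k}{p_i^k}=\frac{u_i^K}{p_i^K}+\sum_k\theta_i^ku_i^{k-1},\qquad W_i=\frac{|u_i^K|_i^2}{2p_i^K}+\sum_k\Big(\frac{\theta_i^k}2|u_i^{k-1}|_i^2+\frac{|\Delta_i^k|_i^2}{4p_i^k}\Big).$$
As $|u_i^k|_i\le9p_i^k$, the first identity yields
$$\|\xi_i\|_i\le9\alpha(1+J_i)/K. \tag{14}$$

The second identity shows that $W_i\ge0$. Suppose that $J_i\ge1$, and let $k$ be the last iteration in which the weight increased. The trial $z$ with $p=p_i^K/2$ was rejected in that iteration. By Lemma 2(b),
$$\tfrac92p_i^K<|z-x_i^0|_i\le|u_i^{k-1}|_i+|\Delta_i^k|_i .$$
Since $a^2/2+b^2/4\ge(a+b)^2/6$, the $k$th summand alone gives $W_i\ge\frac{81}{24}p_i^K\ge3p_i^K$. Whether or not $J_i=0$, we thus have
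$$2p_i^K-W_i\le3p_i^0-p_i^K. \tag{15}$$

It remains to bound $J=\max_iJ_i$. In (13), take $\nu=\hat\nu$ and let $x$ be an inner minimizer at $\hat\nu\in\mathcal V$. The left side is then nonnegative, and $|x-x^0|\le4G$ by Lemma 6(b). By (14) and (15),
$$2^J\varepsilon/M\le3\varepsilon+36(1+J)G\le39(1+J)G .$$
For integers $J\ge0$ we have $1+J\le\frac32\,2^{J/2}$. Hence $2^{J/2}\le64MG/\varepsilon$, and $1+J\le2\ell$. Now (14) gives $\|\xi_i\|_i\le\alpha\eta/2$. By (15), the last term of (13) is at most $3\alpha\varepsilon/K\le\alpha\eta\varepsilon/84$. □

Inequality (12) controls the $d_i$ only at the shifted points $\hat\nu_{\mathcal M_i}+\xi_i$. Far from the optimum, even a small shift may change $d_i$ a great deal. The full algorithm therefore has two phases. The first finds a good primal center, and the second removes the shifts.

> **Algorithm 3. Localized dual decomposition**
>
> Choose $\bar\nu^0\in\mathcal V\cap\operatorname{dom}\psi$ and an inner minimizer $\bar x^0$ at $\bar\nu^0$.
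>
> 1. **For** $s=0,\dots,\ell-1$, let $\bar x^{s+1}$ be the primal output of $\mathrm{PD}(\bar x^s,\bar\nu^0,1)$.
> 2. **For** $s=0,\dots,\ell-1$, let $\bar\nu^{s+1}$ be the dual output of $\mathrm{PD}(\bar x^\ell,\bar\nu^s,2^{-s})$.
>
> **Return** $\bar x^\ell$ and $\bar\nu^\ell$.

Primal accuracy is measured by the penalty function $P(x)=\max_{\nu\in\mathcal V}\mathcal L(x,\nu)$, whose minimum is $P(x^\star)=D^\star$.

**Theorem 12.** Under Assumption 4 alone, Algorithm 3 uses $2\ell K\le74\ell^2/\eta$ iterations, and
$$D^\star-D(\bar\nu^\ell)\le3\,\Omega(\eta)+\varepsilon,\qquad P(\bar x^\ell)-D^\star\le\Omega(\eta)+\varepsilon .$$

**Proof.** Write $\Omega=\Omega(\eta)$ and $e_s=|\bar x^s-x^\star|$. By Lemma 6(b), $e_0\le G$ and $\Omega\le\eta G$.

*First phase.* Suppose that $e_s\le3G$. Apply (12) with $x=x^\star$, and note that $\mathcal L(x^\star,\hat\nu)\le D^\star$. Together with Lemma 6(c), this gives
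$$\eta e_{s+1}-\Omega\le P(\bar x^{s+1})-D^\star\le\frac\eta2e_s+\frac{\eta\varepsilon}{84}. \tag{16}$$
Thus $e_{s+1}\le e_s/2+\Omega/\eta+\varepsilon/84\le3G$. By induction, Lemma 11 applies to every call in both phases. The recursion also gives $e_s\le2^{-s}G+2\Omega/\eta+\varepsilon/42$, so
$$e_s\le2\Omega/\eta+\varepsilon/4\qquad\text{for }s\in\{\ell-1,\ell\}. \tag{17}$$
The primal claim follows from (16) with $s=\ell-1$.

*Second phase.* Let $\alpha_s=2^{-s}$ and $\xi_i^0=0$. Let $\xi_i^{s+1}$ be the vectors that Lemma 11 provides for call $s$. Then $\|\xi_i^s\|_i\le\alpha_s\eta$ for all $s$. Define the shifted error
$$\Gamma_s=r_0(\bar\nu^s)+\sum_ir_i(\bar\nu^s_{\mathcal M_i}+\xi_i^s)=D^\star+\psi(\bar\nu^s)-\sum_id_i(\bar\nu^s_{\mathcal M_i}+\xi_i^s)+\sum_i\langle\xi_i^s,C_ix_i^\star\rangle .$$

The point $\nu=(1-\alpha_s)\bar\nu^s+\alpha_s\nu^\star$ belongs to $\mathcal W\cap\operatorname{dom}\psi$ in call $s$. For each $i$,
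$$\nu_{\mathcal M_i}=(1-\alpha_s)\big(\bar\nu^s_{\mathcal M_i}+\xi_i^s\big)+\alpha_s\Big(y_i^\star-\frac{1-\alpha_s}{\alpha_s}\xi_i^s\Big),$$
and the point in the last bracket is within distance $\eta$ of $y_i^\star$. Convexity of $r_0$ and the $r_i$, together with (4), gives
$$D^\star-D(\nu)\le(1-\alpha_s)\Gamma_s+\alpha_s\Omega. \tag{18}$$

In (12), use $D(\nu)\le\mathcal L(\hat x,\nu)$, move $\mathcal L(x,\hat\nu)$ to the right side and minimize over $x$. This yields
$$D(\nu)\le\sum_id_i(\bar\nu^{s+1}_{\mathcal M_i}+\xi_i^{s+1})-\psi(\bar\nu^{s+1})-\sum_i\langle\xi_i^{s+1},C_i\bar x_i^\ell\rangle+\frac{\alpha_s\eta\varepsilon}{84}\le D^\star-\Gamma_{s+1}+\alpha_{s+1}V,$$
where $V=\eta(e_\ell+\varepsilon/42)$. Combining this with (18),
$$\Gamma_{s+1}\le(1-\alpha_s)\Gamma_s+\alpha_s(\Omega+V/2).$$
Since $\alpha_0=1$, it follows that $\Gamma_s\le\Omega+V/2$ for all $s\ge1$. By (17), $\Gamma_\ell\le3\Omega+\varepsilon/2$.

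Finally, let $x$ be an inner minimizer at $\bar\nu^\ell$. By (4) and Lemma 6(a),(b),
$$D^\star-D(\bar\nu^\ell)\le\Gamma_\ell+\alpha_\ell\eta|x-x^\star|\le\Gamma_\ell+2^{-\ell}G\le3\Omega+\varepsilon .\qquad\square$$

In terms of quadratic bounds, the theorem reads as follows.

**Corollary 13.** Suppose that $r_i(y_i^\star+\xi)\le\frac12\|\xi\|^2_{\mathbf L_i}$ for $\|\xi\|_i\le\eta$, where $\mathbf L_i\succeq0$. After its $k=2\ell K$ iterations, Algorithm 3 has dual error at most
$$\frac32\Big(\frac{74\ell^2}k\Big)^2\sum_i\lambda_{\max}(\Lambda_i^{-1}\mathbf L_i)+\varepsilon .$$

**Proof.** Use $\Omega(\eta)\le\frac12\eta^2\sum_i\lambda_{\max}(\Lambda_i^{-1}\mathbf L_i)$ and $\eta\le74\ell^2/k$ in Theorem 12. □

For strongly convex costs, $\mathbf L_i=C_iH_i^{-1}C_i^T$ is always allowed. The smaller matrix $\mathbf L_i^\star$ of Corollary 8 is allowed as soon as $\eta\sqrt{\bar\kappa_i}\le m_i$. This holds for each subsystem separately, so a degenerate subsystem does not delay the improvement for the others.

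**Remark 14.** Suppose that only equality constraints are dualized, that $0\in\mathcal V$, and that $\mathcal V_j$ contains the Euclidean ball of radius $\rho_j$ around $\nu_j^\star$. Then $P(x)\ge F(x)$ and $P(x)\ge D^\star+\sum_j\rho_j\|A_jx-b_j\|_2$. Theorem 12 therefore bounds both the excess cost and the infeasibility.

### 5.3 Tightness

We now show that the dependence on the modulus at radius $1/k$ cannot be avoided. Consider problems with subsystems at the vertices of a graph and multipliers on its edges. A *$k$-round algorithm* is any deterministic rule whose output on an edge depends on the costs only through those within distance $k$ of the endpoints. It may know the graph and the family of problems, and its messages and local computations are unrestricted. The proof uses indistinguishability on graphs without short cycles, a technique familiar from Linial (1992).

**Proposition 15.** Let $\varphi:\mathbb R\to[0,\infty)$ be convex with $\varphi(0)=0$, and put $\bar\varphi(t)=\max\{\varphi(t),\varphi(-t)\}$. Let $k\ge1$ and $u\in(0,1]$. There is a family of problems on one graph of maximum degree three, with common $\mathcal V$ and $\Lambda_i$, such that:

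(a) Every member satisfies Assumption 4 and $\Omega(\eta)\le M\bar\varphi(12\eta)$ for all $\eta$.

(b) Every $k$-round algorithm has dual error at least $2^{-8ku-5}M\bar\varphi(u)$ on some member.

**Proof.** Choose $\sigma\in\{-1,1\}$ with $\varphi(\sigma u)=\bar\varphi(u)$. Let $m$ be the largest integer with $(3m+1)u\le1$, and let $\rho=\lceil4ku\rceil$. Since $4(2m+1)\ge3m+4>1/u$, we have $\rho(2m+1)>k$.

By Proposition 3, there is a 3-regular graph with $n\le2^{2\rho+3}\le2^{8ku+5}$ vertices and no cycle shorter than $2\rho+2$. Insert $2m$ new vertices into each edge. The *cell* of an original vertex consists of that vertex and the $3m$ new vertices nearest to it, so $M=n(3m+1)$. Orient the edges arbitrarily, and let $C$ be the incidence matrix. Then $(C^T\nu)_i$ is the net outflow of $\nu$ at vertex $i$.

Fix an original vertex $v$. The cells within distance $\rho$ of $v$ in the original graph form a tree. Let every vertex in these cells emit $u$ units of flow. Each such cell divides its inflow and its emissions equally among its boundary edges leading away from $v$, of which there are at least two. A cell emits at most one unit. By induction, every boundary edge carries at most one unit, and every edge inside a cell at most two. Edges that touch none of these cells carry no flow. Let $\nu^v$ be $\sigma$ times this flow.

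Problem $v$ has the constraint $Cx=0$ and the scalar costs
$$F_i(x_i)=\varphi^*(x_i)-(C^T\nu^v)_i\,x_i .$$
These grow superlinearly because $\varphi$ is finite. The dual objective is
$$D(\nu)=-\sum_i\varphi\big((C^T(\nu^v-\nu))_i\big),$$
and $(0,\nu^v)$ is a saddle point with $D^\star=0$. Take $\mathcal V_j=[-2,2]$ and $\Lambda_i=I/48$, which satisfy (3). Then $r_i(y_i^\star+\xi)=\varphi(-C_i^T\xi)$, and $C_i^T\xi$ has absolute value at most $12\|\xi\|_i$. This proves (a).

Vertices outside the emitting cells are at distance at least $\rho(2m+1)+1>k+1$ from the cell of $v$. In problem $v$, an edge touching that cell therefore sees only the cost $\varphi^*(x_i)-\sigma ux_i$. Let $\hat\nu_j$ be the output on edge $j$ when all visible costs have this form. Every edge touches a cell, so this defines a vector $\hat\nu$ that does not depend on $v$.

Since $\sum_i(C^T\hat\nu)_i=0$, there is a $v$ such that $\sigma(C^T\hat\nu)_i$ has nonpositive mean over the cell of $v$. In problem $v$, the output agrees with $\hat\nu$ on all edges touching this cell. The arguments of $\varphi$ on the cell thus have mean $\sigma u'$ with $u'\ge u$. By Jensen's inequality and $\varphi\ge0$, the error is at least
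$$(3m+1)\varphi(\sigma u')\ge(3m+1)\varphi(\sigma u)=M\bar\varphi(u)/n .\qquad\square$$

With $u=1/(8k)$, every $k$-round algorithm has error at least
$$\tfrac1{64}\,\Omega\big(\tfrac1{96k}\big)$$
on some member, for every profile $\varphi$. Hence Theorem 12 is optimal up to constants and the factor $\ell^2$ in the number of rounds.

One logarithm is necessary. For $\eta\le1/24$, take $\varphi(t)=(|t|-12\eta)_+$, $u=24\eta$ and $G=24M$. Then $\Omega(\eta)=0$, while the error is at least $2^{-192k\eta-6}\eta G$. The guarantee of Theorem 12 for a prescribed ratio $\varepsilon/G$ therefore requires
$$k\ge\frac{\log_2(\eta G/\varepsilon)-6}{192\,\eta}.$$

## 6. Choosing the parameters

For soft constraints and 1-norm costs, $g_j$ is Lipschitz continuous, and the bounded domain of $g_j^*$ bounds $\mu_j$. For hard constraints, $\mathcal V$ must come from an offline multiplier bound. Such a bound is also needed to certify the iteration count of the standard method, see Richter et al. (2013).

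The matrices $\Lambda_i$ can be chosen locally. If $\mathcal V_j$ has Euclidean diameter $R_j>0$, then (3) holds for $\Lambda_i=\operatorname{blkdiag}(t_{ij}R_j^{-2}I)$, with any positive weights $t_{ij}$ that sum to one over $j\in\mathcal M_i$.

Alternatively, let $\mathbf L_{\mathcal M_i}\succeq C_iH_i^{-1}C_i^T$ be the block diagonal matrices of Giselsson (2013a). Let $\varrho_i>0$ bound the diameter of $\prod_{j\in\mathcal M_i}\mathcal V_j$ in the corresponding norm, and set $\Lambda_i=\mathbf L_{\mathcal M_i}/\varrho_i^2$. The rate in that paper then certifies the error $2\sum_i\varrho_i^2/(k+1)^2$. Since (5) holds with $\kappa\le\bar\kappa\le\sum_i\varrho_i^2$, Theorem 10 is never worse than this certificate by more than a universal constant.

Algorithm 1 uses no system-wide quantity. Algorithm 3 needs common values of $\eta$, $\varepsilon/M$ and $\ell$. One may take $G=2\bar\kappa$ for strongly convex costs. For bounded domains, Lemma 6(a) allows $G$ to be twice the sum of their diameters in the seminorms $|\cdot|_i$. A crude $G$ suffices, since it enters only through $\ell$.

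## 7. Distributed model predictive control

Consider linear dynamics with sparse interaction, diagonal cost matrices, and bounds on states and inputs. Dualizing the dynamics gives a problem of the form (2). Each scalar state or input can be treated as a subsystem, with
$$F_i(x_i)=\tfrac12H_ix_i^2+\zeta_ix_i$$
on a closed interval of width $w_i\in(0,\infty]$. We allow $H_i=0$ when $w_i<\infty$. Each trial in step 2 of Algorithm 2 then clips an affine expression to an interval.

Let $\chi_i=\|C_i\|_{\Lambda_i^{-1}}$. Let $m_i$ be the absolute value of $H_ix_i^\star+\zeta_i+C_i^Ty_i^\star$. This is the multiplier of the active bound, and it is zero for a free variable.

**Corollary 16.** In this setting, with a quotient read as $+\infty$ if its denominator is zero,
$$\Omega(\eta)\le\sum_{i:\ m_i<\eta\chi_i}\min\Big\{\frac{(\eta\chi_i-m_i)^2}{2H_i},\ w_i(\eta\chi_i-m_i)\Big\}.$$
Moreover, (5) holds with $\kappa_i=\chi_i^2/(H_i+2m_i/w_i)$ whenever these numbers are finite.

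**Proof.** The set $\partial F_i(x_i^\star)+C_i^Ty_i^\star$ contains $[-m_i,m_i]$. By (7),
$$r_i(y_i^\star+\xi)\le\sup_{0\le v\le w_i}\big\{(\chi_i\|\xi\|_i-m_i)v-\tfrac12H_iv^2\big\}.$$
The right side is zero if $\chi_i\|\xi\|_i\le m_i$. Otherwise, drop either the constraint on $v$ or the quadratic term to get the first claim. For the second, use $m_iv\ge m_iv^2/w_i$ and maximize over all real $v$. □

The second estimate is a quadratic majorization of a Huber function, cf. de Leeuw and Lange (2009). The global bound charges $\chi_i^2/H_i$ for every variable. In Theorem 10, saturation adds $2m_i/w_i$ to the cost weight. In Theorem 12, a variable with $m_i\ge\eta\chi_i$ contributes nothing to $\Omega(\eta)$. Neither algorithm is told which bounds are active.

## 8. Example

Consider a one-step problem with successor state $z=2+u$, input bound $-1\le u\le1$ and cost $z^2/2+u^2/(2\theta)$, where $\theta\ge2$. With the multiplier $\lambda$ for $u-z+2=0$,
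$$D'(\lambda)=2-\lambda-\operatorname{sat}(\theta\lambda),\qquad\lambda^\star=1,$$
where $\operatorname{sat}$ clips to $[-1,1]$. Near zero, $D''=-(1+\theta)$. Hence $CH^{-1}C^T=1+\theta$ is the smallest $\mathbf L$ that satisfies (1).

Start the fast dual gradient method at zero with any valid $\mathbf L$. While the extrapolated points lie in $[0,1]$, the gradients lie in $[0,2]$. The momentum coefficients lie in $[0,1]$, so the $k$th increment lies in $[0,2k/\theta]$. By induction, $\lambda^k$ and the next extrapolated point are at most $k(k+3)/\theta$, as long as this number is at most $1/2$. Since $D$ is strongly concave with modulus one, the error stays at least $1/8$ for on the order of $\sqrt\theta$ iterations.

Now take $\mathcal V=[0,2]$ and $\Lambda_i=1/4$, so that $\chi_i=2$. The input has $m_i=1-1/\theta$ and $w_i=2$. Corollary 16 gives
$$\kappa=8\ \text{ for every }\theta,\qquad\text{whereas}\qquad\bar\kappa=4+4\theta .$$
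For $\eta\le1/4$ the input drops out and $\Omega(\eta)=2\eta^2$, and one may take $G=16$. Both of our guarantees are independent of $\theta$. They also cover a zero input cost, for which no matrix satisfies (1). In one dimension a line search would help as well, but Theorems 10 and 12 hold on any network and for any saturation pattern.

## 9. Conclusions

The fast rate of dual decomposition does not require a quadratic bound between all pairs of points. Given a bounded set of multipliers, a bound based at the optimum gives $O(1/k^2)$. Up to logarithms, it is enough to control the local dual functions within distance $1/k$ of the optimum, and this radius cannot be improved.

The results concern the number of communication rounds. The constants are large, and the algorithms have not been evaluated numerically. It remains open whether the second logarithm in Theorem 12 is necessary and whether knowledge of $\mathcal V$ can be avoided.
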